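\documentclass[a4paper,12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{fullpage,booktabs,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Mode}{\textup{Mode}}
\newcommand{\Prec}{\textup{prec}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Approximation Thresholds for Scheduling with Operational Modes and Tail Times under Precedence Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Chen, van der Gaast and Zhang introduced a single-machine model in which the mode of a job determines both its processing time and a subsequent resource-free tail. They studied fixed and free job sequences and asked for approximation algorithms. We treat arbitrary precedence constraints on the processing order, which include both cases, and determine how well each of their four objectives can be approximated in this setting. Our main result is that the threshold for the makespan is $\e/(\e-1)\approx1.582$. An algorithm based on minimum cuts attains this ratio, and an LP rounding comes arbitrarily close to it when jobs also have release dates. Unless $\mathrm P=\mathrm{NP}$, no smaller constant is attainable, even with two modes per job and no release dates. With $k\ge2$ distinct tail times and no release dates, the threshold is $1/(1-(1-1/k)^k)$. The thresholds for the earliest completion time and the total weighted completion time are $1/2$ and $2$. The spread of the completion times can be approximated up to an additive error equal to the total processing time of an optimal schedule, but not up to any smaller constant multiple of it. All lower bounds assume $\mathrm P\ne\mathrm{NP}$ and use a recent theorem of Jansen and Ohnesorge on parallel machines.

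\smallskip\noindent
\textbf{Keywords:} scheduling, operational mode, tail time, precedence constraints, approximation algorithm, hardness of approximation
\end{abstract}

\section{Introduction}\label{sec:intro}

A printed liquid crystal cell keeps changing colour after the printer has moved on, and a concrete component keeps curing after it has been cast. In both processes, the way in which the machine treats an item also decides how long the item needs afterwards. \citet{CGZ} model this by giving each job a list of \emph{modes}. A mode is a pair consisting of a processing time on a single machine and a \emph{tail} that needs no resource. The scheduler chooses the modes and the job sequence.

Chen et al.\ consider four objectives: the makespan $C_{\max}$, the earliest completion time $C_{\min}$ (to be maximized), the spread $D_{\max}=C_{\max}-C_{\min}$, and the total weighted completion time. If the sequence is prescribed, all but the spread can be optimized in polynomial time. If the sequence is free, all four are NP-hard with two modes per job. They attribute the difficulty to the coupling of processing time and tail, and the first direction that they propose is the design of algorithms with performance guarantees.

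A prescribed sequence and a free sequence are the two extremes of a partial order on the jobs. In between lies the situation in which the process dictates the order of some pairs of jobs and leaves the others open. For the makespan, such constraints are harmless in the classical models. With fixed tails the problem is polynomially solvable. It has a polynomial-time approximation scheme (PTAS) even if jobs have release dates and their processing times can be shortened for a fee.

We show that the answer changes when a shorter processing time is paid for with a longer tail. The best possible ratio for the makespan is then $\e/(\e-1)$, with or without release dates. Specifically:
\begin{itemize}
\item Without release dates, a combinatorial algorithm has ratio
\[
\rho_k=\frac{1}{1-(1-1/k)^k}<\frac{\e}{\e-1},
\]
where $k$ is the number of distinct tail times (\Cref{thm:Cmax}).
\item With release dates, ratio $\e/(\e-1)+\eps$ is attainable for every fixed $\eps>0$ (\Cref{thm:release}).
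\item Unless $\mathrm P=\mathrm{NP}$, the ratio $\rho_k$ cannot be improved for any $k\ge2$, even with two modes per job (\Cref{thm:Cmax-hard}). The numbers $\rho_2=4/3$, $\rho_3=27/19,\dots$ increase to $\e/(\e-1)$.
\end{itemize}
We also prove matching upper and lower bounds for the other three objectives under precedence constraints, without release dates. The algorithms apply in particular to the original model with a free sequence. The lower bounds need precedence constraints, and they rest on a hardness theorem from a recent preprint of \citet{JO}, stated below as \Cref{thm:JO}.

\Cref{sec:literature} discusses earlier work. \Cref{sec:prelim} defines the problems and summarizes the results in \Cref{tbl:results}. The algorithms are in \Cref{sec:algorithms} and the lower bounds in \Cref{sec:hardness}. \Cref{sec:conclusion} lists open questions.

\section{Literature review}\label{sec:literature}

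We use the three-field notation of \citet{GLLR}.

\subsection{Delivery times and controllable processing times}

\paragraph{Fixed tails.} The rule of \citet{Lawler} solves $1|\Prec,q_j|C_{\max}$. With release dates the problem is NP-hard. Building on the analysis of Jackson's rule by \citet{Potts}, \citet{HS92} gave a $4/3$-approximation for $1|r_j,\Prec,q_j|C_{\max}$, and \citet{HS90} gave a PTAS.

\paragraph{Compression at a cost.} Suppose that processing times can be reduced at a cost that is added to the makespan. \citet{SW} obtained a PTAS for this problem with release dates and tails, and \citet{Mastrolilli} obtained one that also allows precedence constraints.

\subsection{Approximation under precedence constraints}

\paragraph{Algorithms.} List scheduling is a $2$-approximation for $P|\Prec|C_{\max}$ \citep{Graham}, and ratio $2$ is also known for $1|\Prec|\sum w_jC_j$ \citep{HSSW}. \citet{SV} obtained ratio $2+\eps$ for concave functions of the completion times. Rounding a fractional schedule at a common quantile, or $\alpha$-point, is a standard technique. \citet{CMNS} drew the quantile from an exponential density to obtain ratio $\e/(\e-1)$ for $1|r_j|\sum C_j$.

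\paragraph{Lower bounds.} Under a variant of the Unique Games Conjecture, \citet{BK} showed that ratio $2$ is optimal for $1|\Prec|\sum w_jC_j$. \citet{Svensson} showed that such hardness implies the optimality of Graham's ratio. \citet{BN} proposed a stronger hypothesis on layered graphs, which also covers preemptive schedules. Recently \citet{JO} proved, by way of a statement on layered graphs, that improving on Graham's ratio is NP-hard, with or without preemption.

\subsection{Connection to the present work}

We know of no earlier determination of an approximation threshold for mode-dependent tails. Our first makespan algorithm combines two familiar tools: the density test of real-time scheduling \citep{Liu} and minimum cuts for time-dependent costs \citep{Picard,MSSU}. The second uses $\alpha$-points. Its new ingredient is one inequality that bounds the overload of all time windows at once when the quantile also changes the processing times. The results for the weighted completion time are adaptations of \citet{SV} and \citet{BK}, included to complete the classification.

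Our lower bounds start from a search version of the layered graph problem of \citet{BN}. We do not claim the hardness of layered graph problems as new. We derive the version that we need from the scheduling theorem of \citet{JO}, used as a black box. This derivation goes from parallel machines to layered graphs, opposite to the direction of the earlier reductions.

\section{Problem description and preliminaries}\label{sec:prelim}

\subsection{Problem definition}

There are $n$ jobs and a strict partial order $\prec$ on them. Job $j$ has modes $(p_{ij},q_{ij})\in\mathbb Z_{\ge0}^2$ for $i=1,\dots,\delta_j$, and $\delta=\max_j\delta_j$. Where relevant, it also has a weight $w_j\in\mathbb Z_{\ge0}$ or a release date $r_j\in\mathbb Z_{\ge0}$.

A \emph{schedule} $\sigma$ consists of a mode $(p_j,q_j)$ for each job and a sequence of all jobs in which $j$ comes before $l$ whenever $j\prec l$. Without release dates, the jobs are processed in this sequence from time $0$ with no idle time. Release dates are considered only for the makespan, and then each job starts as early as the sequence and its release date allow. If the processing of job $j$ ends at $E_j$, its completion time is $C_j=E_j+q_j$. As in the classical models with delivery times, a job need not wait for the tails of its predecessors. We write
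\[
C_{\max}=\max_jC_j,\qquad C_{\min}=\min_jC_j,\qquad D_{\max}=C_{\max}-C_{\min},\qquad P(\sigma)=\sum_jp_j .
\]
The objective $C_{\min}$ is maximized and the others are minimized. We shorten the descriptor $\Mode(p_{ij},q_{ij})$ of \citet{CGZ} to $\Mode$.

\begin{table}[ht]
\centering\small
\caption{Summary of results. Here $\eps>0$ is any constant, and $P^*$ is the least total processing time of an optimal schedule. The third column assumes $\mathrm P\ne\mathrm{NP}$ and uses \Cref{thm:JO}.}\label{tbl:results}
\medskip
\begin{tabular}{llll}
\toprule
Problem & Attainable & Not attainable & Theorems\\
\midrule
$1|\Prec,\Mode|C_{\max}$ & $\e/(\e-1)$ & $\e/(\e-1)-\eps$ & \ref{thm:Cmax}, \ref{thm:Cmax-hard}\\
\quad with $k\ge2$ distinct tails & $\rho_k$ & $\rho_k-\eps$ & \ref{thm:Cmax}, \ref{thm:Cmax-hard}\\
$1|r_j,\Prec,\Mode|C_{\max}$ & $\e/(\e-1)+\eps$ & $\e/(\e-1)-\eps$ & \ref{thm:release}, \ref{thm:Cmax-hard}\\
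$1|\Prec,\Mode|D_{\max}$ & $\OPT+P^*$ & $\OPT+(1-\eps)P^*$ & \ref{thm:D}, \ref{thm:D-hard}\\
$1|\Prec,\Mode|C_{\min}$ & $1/2$ & $1/2+\eps$ & \ref{thm:Cmin}, \ref{thm:rest-hard}\\
$1|\Prec,\Mode|\sum w_jC_j$ & $2+\eps$ & $2-\eps$ & \ref{thm:sum}, \ref{thm:rest-hard}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Labellings}

Let $Z$ be the set of tail times that occur in the instance. A \emph{labelling} assigns a value $z_j\in Z$ to each job so that $z_j\ge z_l$ whenever $j\prec l$. Sorting the jobs by non-increasing label, with ties broken by a fixed linear extension of $\prec$, gives a feasible sequence. Conversely, every schedule has a \emph{natural labelling}, in which $z_j$ is the largest tail used by $j$ or by a later job of the sequence.

\begin{lemma}[\citealp{Picard,MSSU}]\label{lem:cut}
Given costs $c_j(z)\in\mathbb Q_{\ge0}\cup\{\infty\}$, a labelling that minimizes $\sum_jc_j(z_j)$ can be found in polynomial time by one minimum cut computation.
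\end{lemma}

\begin{proof}
Replace $\infty$ by a sufficiently large number, and introduce a binary variable for each statement ``$z_j\ge z$''. The cost is an affine function of these variables, and each constraint is an implication between two of them. This is a minimum-weight closure problem.
\end{proof}

\section{Approximation algorithms}\label{sec:algorithms}

\subsection{Problem $1|\Prec,\Mode|C_{\max}$}

A target makespan imposes one capacity constraint for each tail time. We replace all of them by a single sufficient condition, which \Cref{lem:cut} can test.

\begin{theorem}\label{thm:Cmax}
Problem $1|\Prec,\Mode|C_{\max}$ has a polynomial-time $\rho_k$-approximation algorithm, where $k=|Z|$. In particular, its ratio is less than $\e/(\e-1)$.
\end{theorem}

\begin{proof}
Let $\hat p_j(z)=\min\{p_{ij}:q_{ij}\le z\}$, where $\min\varnothing=\infty$. For a positive integer $R$, let $\Phi(R)$ be the minimum of
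\[
\sum_j\frac{\hat p_j(z_j)}{R-z_j}
\]
over all labellings whose labels are less than $R$. The function $\Phi$ is non-increasing, and \Cref{lem:cut} evaluates it.

Suppose that $\Phi(R)<1$. Sort the jobs according to a minimizing labelling, and give each job a mode attaining $\hat p_j(z_j)$. Then
\[
E_j\le\sum_{l:\,z_l\ge z_j}\hat p_l(z_l)\le(R-z_j)\sum_{l:\,z_l\ge z_j}\frac{\hat p_l(z_l)}{R-z_l}<R-z_j .
\]
Since $q_j\le z_j$ and the data are integers, the makespan is at most $R-1$.

Let $T$ be the optimal makespan. We claim that $\Phi(R)<1$ whenever $R>\rho_kT$. The natural labelling of an optimal schedule divides its sequence into $k$ consecutive groups of equal label, some possibly empty. Let $t_h$ be the total processing time of the first $h$ groups, with $t_0=0$. The last job of a nonempty group $h$ has its own tail as its label, so this label is at most $T-t_h$. Put $u_h=R-T+t_h$. Then $u_0=R-T>0$ and $u_k\le R$. By the inequality of arithmetic and geometric means,
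\[
\Phi(R)\le\sum_{h=1}^k\frac{t_h-t_{h-1}}{u_h}
=k-\sum_{h=1}^k\frac{u_{h-1}}{u_h}
\le k-k\Bigl(1-\frac TR\Bigr)^{1/k}.
\]
The condition $R>\rho_kT$ says that $1-T/R>(1-1/k)^k$, which proves the claim.

Binary search finds the least positive integer $R$ with $\Phi(R)<1$. By the claim, $R-1\le\rho_kT$.
\end{proof}

\subsection{Problem $1|r_j,\Prec,\Mode|C_{\max}$}

With release dates, any time window can be overloaded, not only one that starts at $0$. We use the fact that a job which ends later has fewer usable modes, and therefore needs at least as much machine time.

\begin{theorem}\label{thm:release}
For every fixed $\eps>0$, problem $1|r_j,\Prec,\Mode|C_{\max}$ has a polynomial-time $(\e/(\e-1)+\eps)$-approximation algorithm.
\end{theorem}

\begin{proof}
We obtain ratio $\e/(\e-1)+3\eps$ for rational $\eps$, which suffices. The algorithm tries polynomially many guesses and returns the best schedule found. We analyze the correct guesses. The case $\OPT=0$ is trivial.

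\emph{Preprocessing.} Guess a power of two $U$ with $\OPT\le U<2\,\OPT$. Divide all data by $\eps U/(n+2)$ and round down. The makespan of a schedule is a maximum of sums of at most $n+2$ input numbers, so undoing the rounding costs at most $\eps U\le2\eps\,\OPT$. From now on we work with the rounded instance. Its optimum $T$ is an integer of at most $(n+2)/\eps$, and we guess it.

Fix an optimal schedule, and call a job \emph{large} if its processing time there exceeds $\eps T$. There are at most $1/\eps$ large jobs. Guess them, with their modes and processing intervals. Delete the other modes of each large job, and raise its release date to its start time. For every other job, delete the modes with processing time above $\eps T$. Finally replace each $r_l$ by $\max_{j\preceq l}r_j$. The optimal schedule remains feasible.

\emph{The linear program.} For $t\in\{0,\dots,T\}$ let $p_j(t)=\min\{p_{ij}:t+q_{ij}\le T\}$. This is non-decreasing in $t$. Call $t$ \emph{admissible} for $j$ if $t-p_j(t)\ge r_j$ and $t$ is not in the interior of the interval of a large job. For a large job, only the end of its own interval is admissible. We seek $x_{jt}\ge0$, equal to zero unless $t$ is admissible for $j$, such that
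\begin{align}
\sum_tx_{jt}&=1&&\text{for all }j,\notag\\
\sum_{t\le\tau}x_{jt}&\ge\sum_{t\le\tau}x_{lt}&&\text{for all }j\prec l\text{ and all }\tau,\label{eq:lp-prec}\\
\sum_{(j,t):\ t-p_j(t)<\tau\le t}x_{jt}&\le1&&\text{for }\tau=1,\dots,T.\label{eq:lp-cap}
\end{align}
Setting $x_{j,E_j}=1$ for the optimal schedule shows that a solution exists.

\emph{Rounding.} For $\theta\in(0,1]$ define
\[
d_j(\theta)=\min\Bigl\{\tau:\sum_{t\le\tau}x_{jt}\ge\theta\Bigr\},\qquad
P_j(\theta)=p_j(d_j(\theta)),\qquad V(\theta)=\sum_jP_j(\theta).
\]
These functions are non-decreasing, and $d_j$ takes the value $t$ on a set of measure $x_{jt}$. Put $\Omega(\theta)=V(\theta)-\int_0^\theta V$. We claim that, for all integers $a\le b$, the set $G=\{j:r_j\ge a,\ d_j(\theta)\le b\}$ satisfies
\begin{equation}\label{eq:window}
\sum_{j\in G}P_j(\theta)\le b-a+\Omega(\theta).
\end{equation}
Indeed, by admissibility and \eqref{eq:lp-cap},
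\[
\sum_{j\in G}\int_0^\theta P_j\le\sum_{j\in G}\sum_{t\le b}p_j(t)x_{jt}\le b-a .
\]
Each difference $P_j(\theta)-\int_0^\theta P_j$ is nonnegative, because $P_j$ is non-decreasing and $\theta\le1$. The sum of these differences over $G$ is therefore at most their sum over all jobs, which is $\Omega(\theta)$. This proves \eqref{eq:window}.

Apart from finitely many points, $\e^{1-\theta}\Omega(\theta)$ is the derivative of $\e^{1-\theta}\int_0^\theta V$. Hence
\[
\int_0^1\e^{1-\theta}\,\Omega(\theta)\,d\theta=\int_0^1V\le T,
\]
again by \eqref{eq:lp-cap}. Since $\int_0^1\e^{1-\theta}d\theta=\e-1$, some $\theta$ has $\Omega(\theta)\le T/(\e-1)$. There are at most $n(T+1)$ distinct vectors $(d_j(\theta))_j$, so we can guess the right one. Write $d_j=d_j(\theta)$, and give job $j$ a mode with $p_j=P_j(\theta)$ and $q_j\le T-d_j$.

\emph{Sequencing.} Whenever the machine is free and some unscheduled job is released, start such a job with the least $d_j$, breaking ties by a fixed linear extension of $\prec$. If $j\prec l$, then $r_j\le r_l$, and $d_j\le d_l$ by \eqref{eq:lp-prec}. So the sequence is feasible.

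Fix a job $j$. Consider the longest run of consecutive jobs that ends with $j$, contains no idle time, and consists of jobs $l$ with $d_l\le d_j$. Let $a$ be the least release date in the run, so that $a\le r_j\le d_j$. If the run opens the schedule or follows idle time, it starts at $a$. Otherwise it directly follows a job $h$ with $d_h>d_j$, and $h$ started before $a$ by the priority rule. Thus $r_h<a\le d_j<d_h$. Since $d_j$ is admissible for $j$, the job $h$ is not large. In every case the run starts by time $a+\eps T$. By \eqref{eq:window},
\[
C_j\le(a+\eps T)+\bigl(d_j-a+\Omega(\theta)\bigr)+(T-d_j)\le\Bigl(\frac{\e}{\e-1}+\eps\Bigr)T.\qedhere
\]
\end{proof}

\subsection{Problem $1|\Prec,\Mode|D_{\max}$}

The optimal spread may be zero, so we measure the error additively.

\begin{theorem}\label{thm:D}
For $1|\Prec,\Mode|D_{\max}$, one can compute in polynomial time a schedule whose spread is at most $D_{\max}(\sigma)+P(\sigma)$ for every schedule $\sigma$.
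\end{theorem}

\begin{proof}
Fix $\sigma$, with tails $q_j$ and natural labelling $z$. Let $q^-$ and $q^+$ be its least and greatest tails, and let $a=\max_j(z_j-q_j)$. If $l$ comes after $j$, then $q_l-q_j\le C_l-C_j$. Hence $a\le D_{\max}(\sigma)$. Since all $E_j$ lie in $[0,P(\sigma)]$, we also have $q^+-q^-\le D_{\max}(\sigma)+P(\sigma)$.

There are at most $|Z|^4$ possibilities for $(q^-,q^+,a)$. We try all of them and keep the best schedule. For each one, apply \Cref{lem:cut} with
\[
c_j(z)=\min\bigl\{p_{ij}:\ q^-\le q_{ij}\le q^+,\ \ z-a\le q_{ij}\le z\bigr\},
\]
sort by the resulting labels, and use modes that attain the minima. For the correct triple, the natural labelling of $\sigma$ costs at most $P(\sigma)$, so the new schedule has total processing time at most $P(\sigma)$. Suppose that $j$ comes before $l$ in the new schedule. The tail of $l$ exceeds that of $j$ by at most $a$, so $C_l-C_j\le P(\sigma)+a$. Also $C_j-C_l\le q^+-q^-$.
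\end{proof}

\subsection{Problems $1|\Prec,\Mode|C_{\min}$ and $1|\Prec,\Mode|\sum w_jC_j$}

\begin{theorem}\label{thm:Cmin}
Problem $1|\Prec,\Mode|C_{\min}$ has a polynomial-time $1/2$-approximation algorithm.
\end{theorem}

\begin{proof}
Given an integer $R\ge0$, call a mode \emph{safe} if $p_{ij}+q_{ij}\ge R$. Let $I$ be the set of jobs $j$ such that $j$ and all its predecessors have a safe mode. Process $I$ first, each job in a safe mode of greatest processing time, and then the other jobs. Accept $R$ if $I$ contains all jobs or its processing takes time at least $R$. In either case $C_{\min}\ge R$. Acceptance is monotone in $R$, so binary search finds the largest accepted value.

Let $T$ be the optimum and $R=\lceil T/2\rceil$. In an optimal schedule, the jobs that start by time $T-R$ use safe modes and form an initial segment. They therefore belong to $I$. Either they are all the jobs, or their processing takes time at least $T-R+1\ge R$. Hence $R$ is accepted.
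\end{proof}

\begin{theorem}\label{thm:sum}
For every fixed $\eps>0$, problem $1|\Prec,\Mode|\sum w_jC_j$ has a polynomial-time $(2+\eps)$-approximation algorithm.
\end{theorem}

\begin{proof}
For a given sequence, let $W_j$ be the total weight of $j$ and the jobs after it. By \citet[Lemma~6]{CGZ}, the best modes for this sequence give cost $\sum_jf_j(W_j)$, where $f_j(y)=\min_i(p_{ij}y+w_jq_{ij})$. Each $f_j$ is non-decreasing, and $f_j(cy)\le cf_j(y)$ for $c\ge1$. The rest follows the approach of \citet{SV}.

Let $Y$ consist of $0$ and the powers $1,1+\eps/2,(1+\eps/2)^2,\dots$, up to the first one that is at least $\sum_jw_j$. Solve the linear program that chooses a probability distribution $(x_{jy})_{y\in Y}$ for each job, with distribution function $F_j$, and minimizes $\sum_{j,y}f_j(y)x_{jy}$ subject to
\[
F_j(y)\le F_l(y)\quad(j\prec l,\ y\in Y),\qquad \sum_jw_jF_j(y)\le y\quad(y\in Y).
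\]
Rounding the optimal values $W_j$ up to $Y$ gives a solution of cost at most $(1+\eps/2)\OPT$.

For $\theta\in(0,1]$ let $y_j(\theta)=\min\{y\in Y:F_j(y)\ge\theta\}$. Sort the jobs by non-increasing $y_j(\theta)$, breaking ties consistently with $\prec$. Every job $l$ from $j$ onwards has $F_l(y_j(\theta))\ge\theta$, so $W_j\le y_j(\theta)/\theta$. The cost is thus at most $\theta^{-1}\sum_jf_j(y_j(\theta))$. The average of this bound under the density $2\theta$ is twice the value of the linear program. We try the polynomially many distinct sequences.
\end{proof}

\section{Matching lower bounds}\label{sec:hardness}

All our reductions start from one problem. A \emph{$k$-layered graph} has disjoint vertex sets $V_1,\dots,V_k$ of a common size $N\ge1$, and each arc goes from some $V_i$ to $V_{i+1}$. It is \emph{$(Q,\xi)$-pipelined} if its vertices can be divided into \emph{blocks} $1,\dots,Q$ such that
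\begin{itemize}
\item no arc leads from a block to a block of smaller number, and
\item each block contains between $(1/Q-\xi)N$ and $(1/Q+\xi)N$ vertices of each layer.
\end{itemize}
The blocks are not part of the input. A \emph{$\xi$-split} is a pair of sets $A\subseteq V_i$ and $B\subseteq V_{i+1}$, for some $i$, such that $|A|,|B|\ge\xi N$ and no arc goes from $A$ to $B$.

\subsection{Splits are hard to find}

We use the following result. It is the unit-job version of Theorem~3 of \citet{JO}, obtained by the reduction in Appendix~A of that paper.

\begin{theorem}[\citealp{JO}]\label{thm:JO}
For every $\eps\in(0,1)$ there is a constant $h$ such that $P|\Prec,\textup{pmtn},p_j=1|C_{\max}$ is NP-hard to approximate within $2-\eps$, even if every chain has at most $h$ jobs.
\end{theorem}

\begin{lemma}\label{lem:split}
Fix integers $k,Q\ge2$ and a rational $\xi\in(0,1)$. Suppose that a polynomial-time algorithm $\mathcal A$ finds a $\xi$-split in every $(Q,\xi)$-pipelined $k$-layered graph. Then there is an $\eta>0$ such that, for every fixed $h$, problem $P|\Prec,\textup{pmtn},p_j=1|C_{\max}$ with chains of at most $h$ jobs has a polynomial-time $(2-\eta)$-approximation algorithm. Consequently $\mathrm P=\mathrm{NP}$.
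\end{lemma}

Graham's bound adds the average load to the length of a longest chain. We use splits to overlap a constant fraction of these two terms. The blocks that $\mathcal A$ needs come from comparing a tentative schedule with an unknown optimal one.

\begin{proof}
Define the following constants, none of which depends on $h$:
\begin{gather*}
\lambda=\lceil8k/\xi\rceil,\qquad M=\lceil16(\lambda+1)/\xi\rceil,\\
g_1=0,\qquad g_{i+1}=32M(g_i+1)+1,\qquad g=g_{k+1},\qquad K=32Mg,\qquad \eta=1/K .
\end{gather*}

\emph{Step 1: timetables.} Let $m$ be the number of machines. A \emph{timetable} assigns a \emph{slot} $t_v\in\mathbb Z_{\ge0}$ to each job so that $t_v\ge t_u+1$ whenever $u\prec v$. Its \emph{length} is $1+\max_vt_v$. A slot with $c$ jobs can be processed preemptively in time $\max\{1,c/m\}$ \citep{McNaughton}. So if a set $X$ has at most $m$ jobs in each slot, we obtain a schedule of makespan at most
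\begin{equation}\label{eq:graham}
\text{length of the timetable}\;+\;\frac{\text{number of jobs outside }X}{m}.
\end{equation}

Let the instance have $n_0$ jobs, and let $L\le h$ be the number of jobs on a longest chain. The optimum is at least $\max\{L,n_0/m\}$, and \eqref{eq:graham} with $X=\varnothing$ gives makespan at most $L+n_0/m$. This is a $3/2$-approximation unless $L/2\le n_0/m\le2L$, which we now assume.

Replace the instance by $K$ copies in series, with every job of a copy preceding every job of the next. This multiplies the optimum by $K$. From a schedule of the new instance we can take the copy that is processed fastest, so it suffices to approximate the new instance. Let $n=Kn_0$, let $T$ be the new optimum, and put $\Lambda=\lceil T\rceil$ and $W=\lfloor n/m\rfloor$. From $\max\{KL,n/m\}\le T\le KL+n/m\le3n/m$ we get
\begin{equation}\label{eq:sizes}
K\le T\le\Lambda\le3Kh,\qquad \Lambda\le4W,\qquad W\ge2MgL .
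\end{equation}
The algorithm guesses $\Lambda$.

There is a timetable $s$ of length at most $\Lambda$ with at most $2m$ jobs in each slot. To see this, take an optimal schedule, in which job $v$ starts at $S_v$ and finishes at $C_v\ge S_v+1$. Any choice of integers $s_v\in[S_v,C_v)$ is a timetable. Charge the processing of $v$ during $[\tau,\tau+1)$ to slot $\tau$ if $\tau\ge S_v$, and to slot $\tau+1$ otherwise. This assigns each job fractionally to integers in $[S_v,C_v)$, with load at most $2m$ per slot. The integrality of bipartite assignment gives $s$. The algorithm does not know $s$.

\emph{Step 2: groups.} Let $t$ be any timetable of length at most $\Lambda$. Sort the jobs by $t$, and cut the first $Wm$ of them into \emph{chunks} $1,\dots,W$ of $m$ consecutive jobs. Let $a(x)$ be the slot of the last job of chunk $x$. Call $x\in\{1,\dots,W\}$ \emph{good} if $x\le W/2$ and
\begin{equation}\label{eq:upper}
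a(x+z)-a(x)\le32z\qquad\text{for }z=1,\dots,W-x .
\end{equation}
Scanning from the left, we can cover the indices that violate \eqref{eq:upper} by disjoint intervals $[x,x+z)$ with $a(x+z)-a(x)>32z$. There are therefore at most $\Lambda/32\le W/8$ such indices, and at least $W/4$ indices are good.

For a good $x$, let $\Delta_0$ be the largest integer $z\ge0$ with $x+Mz\le W$ and $a(x+Mz)-a(x)\le z$. Put $\Delta=\max\{1,\Delta_0\}$. Chunks $x+1,\dots,x+M\Delta_0$ lie in at most $\Delta_0+1$ slots. They contain at least $M\Delta_0m/n_0-2$ entire copies of the original instance, and each copy needs $L$ slots of its own. Hence $\Delta_0+1\ge M\Delta_0/2-2L$. As $M\ge8$, this gives $\Delta\le L$. By \eqref{eq:sizes}, $x+gM\Delta\le W$. The maximality of $\Delta_0$ now yields
\begin{equation}\label{eq:lower}
a(x+cM\Delta)>a(x)+c\Delta\qquad\text{for }c=2,\dots,g .
\end{equation}

The \emph{group} at $x$ consists of chunks $x+1,\dots,x+gM\Delta$. It is \emph{dense} if $\Delta_0\ge1$ and \emph{sparse} otherwise. For $i=1,\dots,k$, its layer $V_i$ consists of the $M\Delta$ chunks that follow chunk $x+g_iM\Delta$. By \eqref{eq:upper}, the slots of $V_i$ are at most $a(x)+(g_{i+1}-1)\Delta$. Together with \eqref{eq:lower} for $c=g_{i+1}$, this gives the following separation property.
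\begin{quote}
(S)\quad The slots of $V_{i+1}$ exceed those of $V_i$ by more than $\Delta$. The slots of all chunks after the group exceed those of $V_k$.
\end{quote}

Select the group at the least good index $x$, then the group at the least good index that is at least $x+gM\Delta$, and so on. The selected groups are disjoint, and their intervals $[x,x+gM\Delta)$ cover all good indices. So the sum $\Gamma$ of their values $\Delta$ satisfies
\begin{equation}\label{eq:gain}
\Gamma\ge\frac{W}{4Mg}\ge\frac{T}{16Mg}=\frac{2T}{K}.
\end{equation}
From now on, ``group'' means a selected group.

For $u\preceq v$, let $d(u,v)$ be the largest number of steps on a chain from $u$ to $v$, with $d(u,u)=0$. In a dense group, draw an arc from $u\in V_i$ to $v\in V_{i+1}$ if
\[
u\prec v\quad\text{and}\quad t_v-t_u-d(u,v)<\Delta .
\]
A \emph{free pair} of the group consists of sets $A\subseteq V_i$ and $B\subseteq V_{i+1}$, for some $i$, with $|A|=|B|=\Delta m$ and no arc between them.

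\emph{Step 3: free pairs give a good schedule.} Suppose that we know a free pair in every dense group. We mark some jobs $v$ and give them delays $\kappa_v$. Consider a group, and let $\Gamma'$ be the sum of $\Delta$ over the dense groups before it.
\begin{itemize}
\item If the group is sparse, its first chunk forms one marked batch, with delay $\Gamma'$.
\item If it is dense, sort $A$ by $t$ and cut it into $\Delta$ marked batches of $m$ jobs. Their delays are $\Gamma',\Gamma'+1,\dots,\Gamma'+\Delta-1$, in this order. Do the same with $B$, using the same delays.
\end{itemize}
Let $X$ be the set of marked jobs, and let $\Gamma_1$ be the sum of $\Delta$ over all dense groups. Then $|X|=m(\Gamma+\Gamma_1)$. Define
\[
t'_v=\max\Bigl\{t_v,\ \max_{u\in X,\ u\preceq v}\bigl(t_u+\kappa_u+d(u,v)\bigr)\Bigr\}.
\]
This is a timetable. Since $t_u+d(u,v)\le t_v$, its length is at most $\Lambda+\Gamma_1$.

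Every marked job $v$ has $t'_v=t_v+\kappa_v$. Indeed, let $u\prec v$ be marked, so that $t_u<t_v$. Either $\kappa_u\le\kappa_v$, or $u\in A$ and $v\in B$ for the same free pair. In the second case $t_u+d(u,v)\le t_v-\Delta$ and $\kappa_u<\kappa_v+\Delta$. In both cases $t_u+\kappa_u+d(u,v)\le t_v+\kappa_v$.

It follows that different batches use disjoint sets of slots in $t'$. Within one set $A$ or $B$, this holds because the delays increase strictly. Between $A$ and $B$, and between groups, it follows from (S). So \eqref{eq:graham} applies to $t'$ and $X$. By \eqref{eq:gain} and $T\ge K$, the makespan is at most
\[
\Lambda+\Gamma_1+\frac nm-(\Gamma+\Gamma_1)\le2T+1-\frac{2T}{K}\le(2-\eta)T .
\]

\emph{Step 4: finding free pairs.} In a dense group, compute a maximum matching of arcs between each two consecutive layers. Each layer has $M\Delta m$ jobs. If some matching has size at most $(M-1)\Delta m$, K\H onig's theorem gives an independent set of at least $(M+1)\Delta m$ vertices in these two layers. This set contains a free pair.

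Otherwise, following the matchings gives $N\ge(M-k)\Delta m\ge M\Delta m/2$ disjoint paths from $V_1$ to $V_k$. Let $U_i$ be the set of their vertices in $V_i$. We call $U_1$ and $U_k$ \emph{test sets} of $t$. There are at most $2\Lambda$ test sets in all, each has at least $m$ jobs, and they are computed from $t$ alone. Call $t$ \emph{calibrated} if the average of $s_v-t_v$ over each test set lies in $[-1,2]$.

We claim that, if $t$ is calibrated, then the graph induced on $U_1,\dots,U_k$ is $(Q,\xi)$-pipelined. For $v\in U_i$ put $\phi(v)=s_v-t_v+i\Delta$. For an arc $(u,v)$ we have $s_v-s_u\ge d(u,v)>t_v-t_u-\Delta$, so $\phi$ increases along arcs. By calibration, its average increase along the $N$ paths is at most $(k-1)\Delta+3\le2k\Delta$. Markov's inequality gives:
\begin{quote}
(a)\quad On all but at most $\xi N/4$ of the paths, $\phi$ increases by at most $\lambda\Delta$.
\end{quote}
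Because the group is dense, the values of $t$ on $U_1$ lie in $[a(x),a(x)+\Delta]$. So the jobs of $U_1$ whose $\phi$-values lie among $\lambda\Delta$ given consecutive integers occupy at most $(\lambda+1)\Delta$ slots of $s$. Their number is at most $2m(\lambda+1)\Delta\le4(\lambda+1)N/M$. This gives:
\begin{quote}
(b)\quad Any $\lambda\Delta$ consecutive integers contain the $\phi$-values of at most $\xi N/4$ jobs of $U_1$.
\end{quote}
For $r=1,\dots,Q-1$, let $\vartheta_r$ be the least integer such that at least $rN/Q$ jobs of $U_1$ have $\phi\le\vartheta_r$. Let $n_i(r)$ be the number of jobs of $U_i$ with $\phi\le\vartheta_r$. By (b), $n_i(r)\le n_1(r)\le rN/Q+\xi N/4$. By (a) and (b), $n_i(r)\ge n_1(r)-\xi N/2\ge rN/Q-\xi N/2$. Cutting the range of $\phi$ at $\vartheta_1\le\dots\le\vartheta_{Q-1}$ therefore gives the required blocks, and the claim follows.

If $t$ is calibrated, $\mathcal A$ thus returns two sets of size at least $\xi N\ge\Delta m$, and they contain a free pair. On other inputs we stop $\mathcal A$ at its time bound and check its output.

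\emph{Step 5: finding a calibrated timetable.} We use a potential argument of the kind familiar from boosting and weak regularity \citep{TTV}, and guess the steps that depend on $s$. Let
\[
\mathcal P=\{y\in[0,\Lambda-1]^n:\ y_v\ge y_u+1\text{ whenever }u\prec v\}.
\]
Then $s\in\mathcal P$. For each $y\in\mathcal P$, the vector $t=\lfloor y\rfloor$ is a timetable of length at most $\Lambda$. Start with any $y\in\mathcal P$. If $t$ is not calibrated, then some test set $U$ and some sign $\chi\in\{-1,1\}$ satisfy $\chi\sum_{v\in U}(s_v-y_v)>m$. Let $y'$ be the Euclidean projection of $y+\chi(m/n)\mathbf 1_U$ onto $\mathcal P$. Projection does not increase the distance to $s$, so
\[
\|s-y'\|^2\le\|s-y\|^2-\frac{2m^2}{n}+\frac{m^2}{n^2}|U|\le\|s-y\|^2-\frac{m^2}{n}.
\]
Initially $\|s-y\|^2\le n\Lambda^2$. After at most $\Lambda^2n^2/m^2\le\Lambda^4$ such steps, we reach a calibrated timetable.

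The algorithm branches over all pairs $(U,\chi)$. Its search tree has degree at most $4\Lambda$ and depth at most $\Lambda^4$, so it has constant size for fixed $h$. Each projection is a convex quadratic program and takes polynomial time \citep{KTK}. We attempt Steps 2--4 at every node and return the best schedule found. At a calibrated node, the makespan is at most $(2-\eta)T$.

Since $\eta$ does not depend on $h$, \Cref{thm:JO} with $\eps=\eta$ gives $\mathrm P=\mathrm{NP}$.
\end{proof}

From now on, the vertices of a layered graph are jobs and its arcs are precedence constraints. We take $1/\xi$ to be an integer of at least $4$, and we assume that $\xi N$ is an integer. Given a feasible sequence, the \emph{core} $V_i^\circ$ is obtained from $V_i$ by deleting its first $\xi N$ and its last $\xi N$ jobs. The sequence is \emph{serial} if, for every $i<k$, all of $V_i^\circ$ comes before all of $V_{i+1}^\circ$.

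\begin{corollary}\label{cor:serial}
Fix $k,Q\ge2$ and $\xi$ as above. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a non-serial feasible sequence in every $(Q,\xi)$-pipelined $k$-layered graph for which $\xi N$ is an integer.
\end{corollary}

\begin{proof}
Given any pipelined graph, replace each vertex by $1/\xi$ twins. The new graph is pipelined, its value of $\xi N$ is an integer, and each of its $\xi$-splits projects to a $\xi$-split of the given graph. In a non-serial sequence, some job of $V_{i+1}^\circ$ comes before some job of $V_i^\circ$. Then the first $\xi N$ jobs of $V_{i+1}$ all come before the last $\xi N$ jobs of $V_i$. These two sets form a $\xi$-split, and \Cref{lem:split} applies.
\end{proof}

The \emph{block sequence} of a pipelined graph lists the blocks in order, and each block layer by layer. It is feasible. In each reduction below, we choose modes for which the block sequence is good and every serial sequence is bad. An algorithm with too strong a guarantee would then contradict \Cref{cor:serial}.

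\subsection{Problem $1|\Prec,\Mode,\delta=2|C_{\max}$}

\begin{theorem}\label{thm:Cmax-hard}
Let $k\ge2$ and $\eps>0$. Unless $\mathrm P=\mathrm{NP}$, problem $1|\Prec,\Mode,\delta=2|C_{\max}$ has no polynomial-time $(\rho_k-\eps)$-approximation algorithm, even on instances with $k$ distinct tail times and chains of at most $k$ jobs. In particular, it then has no approximation algorithm with a constant ratio below $\e/(\e-1)$.
\end{theorem}

\begin{proof}
Take a $(k,\xi)$-pipelined $k$-layered graph. For $b=0,\dots,k$ let $G_b=k^b(k-1)^{k-b}$. Then $G_b-G_{b-1}=G_b/k$ and $G_k-G_0=G_k/\rho_k$. Each job of $V_1$ has only the \emph{slow} mode $(G_1,0)$. For $i\ge2$, each job of $V_i$ has two modes:
\[
\text{slow: }(G_i-G_{i-1},\,0),\qquad\text{fast: }\bigl(0,\,N(G_k-G_{i-1})\bigr).
\]
There are $k$ distinct tails. The slow processing times of layers $1,\dots,b$ add up to $G_b$.

Use the block sequence. In block $b$, run layers $1,\dots,b$ in the slow mode and the other layers in the fast mode. The block takes time at most $(1/k+\xi)NG_b$, so it ends by time $N(G_b-G_0)+k\xi NG_k$. Its tails are at most $N(G_k-G_b)$. Hence
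\[
\OPT\le(1/\rho_k+k\xi)NG_k .
\]

Now consider a serial sequence with any modes. If all core jobs are slow, their processing takes time $(1-2\xi)NG_k$. Otherwise let $i\ge2$ be the least index such that $V_i^\circ$ contains a fast job. All earlier cores are slow and come before this job, so it completes no earlier than
\[
(1-2\xi)NG_{i-1}+N(G_k-G_{i-1})\ge(1-2\xi)NG_k .
\]
For small enough $\xi$ we have $(\rho_k-\eps)(1/\rho_k+k\xi)<1-2\xi$. A $(\rho_k-\eps)$-approximation algorithm then returns a non-serial sequence, and \Cref{cor:serial} applies. The last statement follows because $\rho_k\to\e/(\e-1)$.
\end{proof}

\subsection{Problem $1|\Prec,\Mode|D_{\max}$}

The next theorem shows that the coefficient of $P(\sigma)$ in \Cref{thm:D} cannot be lowered, whatever coefficient is allowed for $D_{\max}(\sigma)$. Here the number of modes is part of the input.

\begin{theorem}\label{thm:D-hard}
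Let $\eps>0$. Consider instances of $1|\Prec,\Mode|D_{\max}$, given with an integer $H$, that admit a schedule $\sigma$ with $D_{\max}(\sigma)=0$ and $P(\sigma)\le H$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm finds a schedule of spread at most $(1-\eps)H$ in every such instance.
\end{theorem}

\begin{proof}
Choose $Q\ge5$ with $(Q-4)/(Q+1)>1-\eps$, and put $k=2Q-1$ and $\xi=1/Q^2$. Take a $(Q,\xi)$-pipelined $k$-layered graph, and let $H=(Q+1)N$. For every \emph{target} $\tau\in\{0,\dots,H\}$, a job of $V_i$ has the mode $(1,H-\tau)$. It also has the mode $(0,H-\tau)$ if
\begin{equation}\label{eq:zero}
\tau\ge(i-1)N\qquad\text{or}\qquad\tau\le(i-Q+1)N .
\end{equation}

Use the block sequence. In block $b$, give processing time $1$ to layers $b,\dots,b+Q-1$ and processing time $0$ to the others. Block $b$ then ends within $Q^2\xi N=N$ of time $bN$, so the total processing time is at most $H$. Give each job $j$ the target $\tau_j=E_j$. These modes exist: in block $b$, a job of layer $i<b$ has $E_j\ge(b-2)N\ge(i-1)N$, and a job of layer $i\ge b+Q$ has $E_j\le(b+1)N\le(i-Q+1)N$. Every job completes at time $H$, so the spread is zero.

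Suppose that a schedule with a serial sequence has spread less than $(Q-4)N$. Let $\ell=\min_j(E_j-\tau_j)$. Since $C_j=H+E_j-\tau_j$, every job satisfies
\begin{equation}\label{eq:band}
\ell+\tau_j\le E_j<\ell+\tau_j+(Q-4)N .
\end{equation}
Let $F_i$ be the largest $E_j$ in $V_i^\circ$. We show by induction that
\begin{equation}\label{eq:front}
F_i\ge\ell+(i-1)(1-2\xi)N\ge\ell+(i-2)N .
\end{equation}
The second inequality holds because $2k\xi\le1$. The first holds for $i=1$ by \eqref{eq:band}. Let $i\ge2$. A job of $V_i^\circ$ with $\tau_j\le(i-Q+1)N$ would have $E_j<\ell+(i-3)N\le F_{i-1}$, which is impossible in a serial sequence. If some job of $V_i^\circ$ has $\tau_j\ge(i-1)N$, then \eqref{eq:front} follows from \eqref{eq:band}. Otherwise, by \eqref{eq:zero}, all jobs of $V_i^\circ$ have processing time $1$, and $F_i\ge F_{i-1}+(1-2\xi)N$. This proves \eqref{eq:front}.

Thus $F_k\ge\ell+(2Q-3)N$. But \eqref{eq:band} and $\tau_j\le H$ give $F_k<\ell+(2Q-3)N$, a contradiction. So every schedule with a serial sequence has spread at least $(Q-4)N>(1-\eps)H$, and \Cref{cor:serial} applies.
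\end{proof}

\subsection{Problems $1|\Prec,\Mode|C_{\min}$ and $1|\Prec,\Mode|\sum w_jC_j$}

\begin{theorem}\label{thm:rest-hard}
Let $\eps>0$. Unless $\mathrm P=\mathrm{NP}$, there is no polynomial-time $(1/2+\eps)$-approximation algorithm for $1|\Prec,\Mode,\delta=2|C_{\min}$, and no polynomial-time $(2-\eps)$-approximation algorithm for $1|\Prec,\Mode|\sum w_jC_j$, even with $\delta=1$.
\end{theorem}

\begin{proof}
Take a $(Q,\xi)$-pipelined $2$-layered graph, with $Q$ large and $\xi=1/Q^2$.

\emph{Earliest completion time.} Each job of $V_1$ has a short mode $(0,2N)$ and a long mode $(2Q,N)$. Each job of $V_2$ has the single mode $(1,2N)$. Add one unconstrained job with the single mode $(0,0)$.

Use the block sequence followed by the extra job, and use the long mode exactly for the jobs of $V_1$ in block $Q$. This block starts no earlier than $(1-1/Q-\xi)N$. The total processing time is at least $N+2Q(1/Q-\xi)N\ge2N$. Hence $\OPT\ge(2-1/Q-\xi)N$.

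Now consider a schedule whose sequence is serial on $V_1\cup V_2$. The jobs outside the cores take total time at most $2\xi N(2Q+1)$. If some job of $V_1^\circ$ is long, the first such job completes by time $2\xi N(2Q+1)+2Q+N$. Otherwise the total processing time is at most $N+4Q\xi N$, and the extra job completes by then. Since $\xi N\ge1$, in both cases $C_{\min}\le(1+(6Q+2)\xi)N$. For large $Q$ this is less than $(1/2+\eps)\OPT$.

\emph{Weighted completion time.} We use the instances of \citet{BK}. Jobs of $V_1$ have mode $(1,0)$ and weight $0$. Jobs of $V_2$ have mode $(0,0)$ and weight $1$. The block sequence costs at most $\sum_{b=1}^Qb(1/Q+\xi)^2N^2=\frac12(1+1/Q)^3N^2$. A serial sequence costs at least $(1-2\xi)^2N^2$. For large $Q$ this exceeds $(2-\eps)\OPT$.

In both cases \Cref{cor:serial} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Assuming $\mathrm P\ne\mathrm{NP}$, we have determined the approximability of the four objectives of \citet{CGZ} on one machine with arbitrary precedence constraints. The makespan result gives a quantitative form to their view that the coupling of processing time and tail causes the difficulty. With fixed tails, or with compression that is paid for by an additive cost, there is a PTAS even with release dates and precedence constraints. When compression lengthens the tail, the threshold is $\e/(\e-1)$, and two modes per job suffice for the lower bound. Without release dates, a binary search over minimum cuts attains the threshold.

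Three questions remain open:
\begin{itemize}
\item Few modes: the lower bound for the spread uses many modes per job. What is the best additive error under precedence constraints when $\delta=2$?
\item Structured orders: which classes of partial orders admit a PTAS for the makespan?
\item Waiting for tails: what is the threshold if a job can start only after the tails of its predecessors have ended?
\end{itemize}

\end{document}
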